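# ForkCut: Two Rollouts per Episode, but Not One, Boost a Frozen Policy on Realizable Quasi-Concave Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained policy that succeeds part of the time can often be steered to near-perfect success using only binary outcomes. We ask what data make this possible in polynomial time. We assume that the frozen policy's success probability is quasi-concave in the current action, and that an affine policy class with $N$ parameters per step contains a greedy policy for it. Both the greedy and the frozen policy must tolerate action errors of size $r$, up to an inverse-polynomial slack.

We introduce **ForkCut**, which runs the current policy once and then forks the episode once. Suppose that episodes of horizon $H$ can be replayed exactly, and that the frozen policy succeeds with probability at least $p$ from every initial state. Then ForkCut reaches failure probability $\epsilon$ after $\mathrm{poly}(N,H,1/p,1/\epsilon,\log(1/r))$ episodes. Noise that is not replayed adds an explicit variance term.

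The fork is necessary. On a family of one-step tasks satisfying the same assumptions, every learner limited to one rollout per episode needs $e^{\Omega(N)}$ episodes to exceed success probability $0.7$.

## 1 Introduction

Reward feedback can repair a pretrained flow policy. RetraQ (Liu et al., 2026) filters the gradient of a learned critic and retracts the updated action with the frozen flow. On a plug-insertion task, it raises success from $55\%$ to $76.7\%$ at test time and to $100\%$ with online training. Its improvement guarantee covers one sufficiently small step at one state, with a critic that is exact on the behavior manifold.

This leaves two questions. First, when can binary outcomes take a policy all the way to near-perfect success? Second, RetraQ trains its test-time critic on *forked rollouts*, which restart from a shared state. Do forks only reduce variance, or do they change what can be learned?

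Both questions are nontrivial even when the successful actions at each state form a convex set. An average of such sets over states need not be quasi-concave. A policy can therefore solve most states and abandon the rest, at a point where every nearby action gives the same outcome. The frozen policy still solves the abandoned states occasionally, but its successful actions need not be consistent with any one policy in the class.

ForkCut uses the frozen policy to find where success is lost. After a failed rollout, it retries one decision with a blend of its own action and a fresh frozen action. The blending odds are log-uniform over a wide range. We show that these retries form a separation oracle for the greedy policy's parameters.

Our contributions are:

- **An exponential barrier without forks.** One rollout per episode can require exponentially many episodes, even with one decision, deterministic outcomes and convex success sets (Theorem 1).
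- **Global improvement with one fork.** Under assumptions (A1)–(A3) below and exact replay, two rollouts per episode give near-perfect closed-loop success in polynomial time, provided the frozen success probability is bounded below. The dynamics and the frozen policy are black boxes, and the required precision enters only logarithmically (Theorem 2).
- **Weaker realizability with more forks.** With exact replay and polynomially many forks per episode, the class need only contain a policy that is no worse than the frozen policy's average (Corollary 3).

Section 6 discusses earlier work, and Appendix A contains the proofs.

## 2 Preliminaries

**Episodes and forks.** An episode starts at a fresh random state $\mathbf s_1$, takes actions $\mathbf a_1,\dots,\mathbf a_H\in\mathbb R^D$, and ends in success or failure. States include the step index and need not be observed. A frozen policy $\mu(\cdot\mid\mathbf s)$ is available as a sampler.

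Let $Q(\mathbf s,\mathbf a)$ be the probability of success when $\mathbf a$ is executed and $\mu$ finishes the episode. Let $V(\mathbf s)=\mathbb E_{\mathbf A\sim\mu(\cdot\mid\mathbf s)}Q(\mathbf s,\mathbf A)$, with $V(\mathbf s_{H+1})$ the success indicator. The learner knows neither function.

A *fork at step $h$* restores the state $\mathbf s_h$ of a completed rollout, executes a chosen action, and lets $\mu$ finish with fresh randomness. Randomness that is replayed, such as a simulator seed, counts as part of the state. *Exact replay* means that transitions are deterministic given the state.

**Policy class.** For $\theta=(\theta_1,\dots,\theta_H)$ with $\theta_h\in\mathbb R^N$, the policy $\pi_\theta$ executes
$$\mathbf a_h=b(\mathbf s_h)+\Phi(\mathbf s_h)\theta_h .$$
The offset $b$ and the features $\Phi$ are arbitrary observable functions of the state, such as outputs of a frozen network. We scale so that $\|\Phi\|\le1$ and $\|\mathbf A-b(\mathbf s)\|\le1$ for $\mathbf A\sim\mu(\cdot\mid\mathbf s)$. All functions are assumed measurable.

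**Assumptions.** Fix a tolerance $r\in(0,1]$ and a slack $\delta\ge0$. Put $Q_r(\mathbf s,\mathbf a)=\inf_{\|\mathbf e\|\le r}Q(\mathbf s,\mathbf a+\mathbf e)$. The bounds below are required for every $h$, with $\mathbf s_h$ generated by any $\pi_\theta$.

- **(A1) Quasi-concavity.** Every superlevel set of $Q(\mathbf s,\cdot)$ is convex.
- **(A2) Greedy realizability.** There are fixed $\theta_h^\star$ with $\|\theta_h^\star\|\le1$ such that, for $\mathbf a_h^\star=b(\mathbf s_h)+\Phi(\mathbf s_h)\theta_h^\star$,
$$\mathbb E\big[\sup_{\mathbf a}Q(\mathbf s_h,\mathbf a)-Q_r(\mathbf s_h,\mathbf a_h^\star)\big]\le\delta .$$
- **(A3) Tolerance of the frozen policy.** $\mathbb E[V(\mathbf s_h)-Q_r(\mathbf s_h,\mathbf A)]\le\delta$ for $\mathbf A\sim\mu(\cdot\mid\mathbf s_h)$.

For one decision with a deterministic outcome, (A1) says that each state has a convex success set. Then (A2) says that one parameter vector hits almost all nonempty success sets with margin $r$.

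The sigmoid-of-linear form of RetraQ's default fork critic satisfies (A1). By Prékopa's theorem, so does any task with affine dynamics, convex constraints, and a frozen policy that is affine plus independent log-concave noise. We do not assume that $\mu$ ever samples an action near $\mathbf a_h^\star$.

## 3 Limits of Unforked Rollouts

An *unforked learner* performs one rollout per episode. It may choose actions adaptively, know $\mu$ exactly, use unlimited computation, and output any randomized policy. This includes training a critic on ordinary rollouts and following it with any filter or retraction.

**Theorem 1 (One rollout per episode is not enough).** *For every $N\ge6$ there is a family of deterministic tasks with $H=1$, $D=N$, $b=0$, $\Phi=I$, a hidden state, and a common frozen policy, such that:*

1. *Every task has $V(\mathbf s_1)\ge1/10$ at every state and satisfies (A1)–(A3) with $\delta=2r$ for all $r\le1/32$. Some $\pi_\theta$ always succeeds.*
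2. *For every unforked learner using $n$ episodes, there is a task on which its output has expected success probability at most*
$$\tfrac23+(n+1)\,e^{-(N-4)/128}.$$

**Why one rollout fails.** The construction has two types of state, and the success set of each type reveals a hidden direction. Outside a cap of exponentially small measure, their contributions to the average outcome cancel exactly. A single rollout sees only this average.

**Why local forks can stall.** The same tasks contain a ball of actions on which one type always succeeds and the other always fails. Forks confined to this ball give no signal, however many are taken.

## 4 ForkCut: Cutting Planes from Forked Rollouts

### 4.1 The Blended Fork as a Separation Oracle

**Where failures originate.** Let $F$ indicate that a rollout of $\pi_\theta$ fails, and define
$$\Gamma_h=\mathbb E\big[F\,\big(V(\mathbf s_h)-Q(\mathbf s_h,\mathbf a_h)\big)\big].\tag{1}$$
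Under exact replay, $Q(\mathbf s_h,\mathbf a_h)=V(\mathbf s_{h+1})$, and the sum telescopes to $\sum_h\Gamma_h=\mathbb E[F\,V(\mathbf s_1)]$. If $\pi_\theta$ often fails where $\mu$ can succeed, some $\Gamma_h$ is therefore large.

Write $Y$ for the success indicator of a fork. The first term of (1) is $\mathbb E[FY]$ for a fork that executes $\mathbf A\sim\mu$. The second is $\mathbb E[FY]$ for a fork that repeats $\mathbf a_h$.

**The blend.** Let $\mathbb B$ be the unit ball of $\mathbb R^N$. ForkCut keeps an ellipsoid $\mathcal E_h=\mathbf x_h+M_h\mathbb B$ for each step and plays $\theta_h=\mathbf x_h+M_h\mathbf u_h$. At state $\mathbf s_h$, draw $\mathbf A\sim\mu(\cdot\mid\mathbf s_h)$ and set
$$\mathbf a(\mathbf u)=b(\mathbf s_h)+\Phi(\mathbf s_h)(\mathbf x_h+M_h\mathbf u),\qquad \mathbf a(\mathbf u,v)=\frac{\mathbf a(\mathbf u)+e^v\mathbf A}{1+e^v}.$$
A *blended fork* executes $\mathbf a(\mathbf u_h+\sigma\mathbf z,v)$. Here $\mathbf z\sim\mathcal N(0,I_N)$, and $v$ is independent with density
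$$\psi(v)=\frac{e^{-(|v|-L)_+}}{2(L+1)}.$$
With $\chi(v)=\operatorname{sign}(v)\mathbf 1\{|v|>L\}$, blended forks estimate
$$\mathbf G_h=\frac{\mathbb E[FY\mathbf z]}{\sigma},\qquad \kappa_h=\mathbb E\big[FY\big(\|\mathbf z\|^2-N+\chi(v)\big)\big].\tag{2}$$

Moving the blended action toward the greedy action is the same as moving $\mathbf u$ toward the greedy parameter $\mathbf u^\star$ and lowering $v$ by a constant. This move cannot decrease $Q$, up to the slack. Up to small errors, this yields
$$\langle\mathbf G_h,\mathbf u^\star-\mathbf u_h\rangle\ \ge\ \kappa_h\ \ge\ \frac{\Gamma_h}{2(L+1)}.$$
The first inequality is a cutting plane (Proposition 4). The second shows that a useful cut exists while failures remain (Proposition 6).

### 4.2 The ForkCut Update

For accuracy $\epsilon\in(0,1)$ and confidence parameter $\zeta\in(0,1)$, set
$$L=15+4\log\frac{NH}{r\epsilon\zeta},\qquad \gamma=\frac{\epsilon}{24H(L+1)},\qquad \sigma=\frac{\gamma}{40N^3},\qquad \rho=\frac1{4N},$$
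$$J=14N^2\log\frac2r,\qquad T=\Big\lceil4HJ+8\log\frac2\zeta\Big\rceil,\qquad n_0=\Big\lceil\frac{CNL}{\sigma^2\gamma^2}\Big\rceil,$$
where $C$ is a large absolute constant.

**Algorithm 1 (ForkCut).** Start with $\mathcal E_h=2\mathbb B$ for all $h$. Repeat at most $T$ times:

1. Draw $\mathbf u_1,\dots,\mathbf u_H$ independently and uniformly from $\rho\mathbb B$. Set $\theta_h=\mathbf x_h+M_h\mathbf u_h$.
2. For each $h$ and each of the three kinds of fork, run $\pi_\theta$ on $n_0$ fresh episodes and fork each once at step $h$. Form the empirical versions $\widehat\Gamma_h,\widehat{\mathbf G}_h,\widehat\kappa_h$ of (1) and (2).
3. If $\sum_h\widehat\Gamma_h\le3\epsilon/4$, return $\theta$.
4. For each $h$ with $\widehat\kappa_h\ge3\gamma$, replace $\mathcal E_h$ by the ellipsoid of Lemma 7 that contains
$$\{\mathbf x_h+M_h\mathbf u:\ \mathbf u\in\mathbb B,\ \langle\widehat{\mathbf G}_h,\mathbf u-\mathbf u_h\rangle\ge0\}.$$

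The vector $\mathbf G_h$ is the slope of a linear critic fitted to the injected noise. It is fitted only on failed episodes, and along the whole segment back to the frozen action.

## 5 Guarantees

**Theorem 2 (Two rollouts per episode suffice).** *There is an absolute constant $c>0$ with the following property. Suppose (A1)–(A3) hold with*
$$\delta\le\frac{c\,\epsilon^2}{N^3H^2L^2}.$$
*ForkCut uses $O(N^9H^6L^6/\epsilon^4)$ episodes, two rollouts per episode, and polynomially many arithmetic operations. With probability at least $1-\zeta$, it returns a policy $\pi_\theta$ with these properties.*

1. *Under exact replay, $\mathbb E[F\,V(\mathbf s_1)]\le\epsilon$. Hence, for every $p>0$,*
$$\Pr(\pi_\theta\text{ fails})\le\frac\epsilon p+\Pr\big(V(\mathbf s_1)<p\big).$$
2. *For arbitrary transitions with $V(\mathbf s_1)\ge p$ almost surely,*
$$\Pr(\pi_\theta\text{ fails})\le\frac{2\epsilon}p+\frac{\nu}{p^2},\qquad \nu=\sum_{h=1}^H\mathbb E_{\pi_\theta}\operatorname{Var}\big(V(\mathbf s_{h+1})\mid\mathbf s_h,\mathbf a_h\big).$$

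The episode count depends on the action and state dimensions only through $N$. Two rollouts suffice however small $p$ is, because a smaller $p$ costs more episodes rather than more forks per episode.

Since $L$ is logarithmic in $1/r$, the tasks of Theorem 1 meet the slack condition for an inverse-polynomial $r$. On those tasks, **one additional rollout per episode reduces the number of episodes from exponential to polynomial.**

More forks allow a weaker realizability assumption.

**Corollary 3 (Matching the frozen average suffices).** *Assume exact replay, $V(\mathbf s_1)\ge p$ almost surely, (A1) and (A3). In (A2), replace the displayed bound by*
$$\mathbb E\big[(V(\mathbf s_h)-Q_r(\mathbf s_h,\mathbf a_h^\star))_+\big]\le\delta .$$
*There is a fixed polynomial $P$ in $N,H,1/p,1/\epsilon$ and $\log(2/r)$ such that, if $\delta\le1/P$, then $P$ rollouts find a policy with failure probability at most $\epsilon$, with probability at least $0.9$. The learner may fork each episode polynomially many times.*

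## 6 Related Work

**Improving a frozen generative policy.** RetraQ and denoising Riemannian descent (Kharitenko et al., 2026) give local guarantees for an accurate critic or a known objective. Latent steering (Wagenmaker et al., 2025; Patil et al., 2026) optimizes the sampler's noise. Russo (2026) characterizes the update made by imitating successes, and *Solvable Yet Lost* (2026) studies binary-reward training of one softmax policy shared by finitely many prompts. We study the cost of global improvement with continuous actions and states that need not recur.

**Rollouts with resets.** Rolling in with the learner and out with a reference policy is the pattern of AggreVaTe (Ross and Bagnell, 2014) and LOLS (Chang et al., 2015), which reduce policy improvement to no-regret learning. Equation (1) is a failure-weighted form of the performance-difference identity (Kakade and Langford, 2002). Replayed seeds go back at least to Ng and Jordan (2000), and Corollary 3 uses forward training (Ross and Bagnell, 2010). Mhammedi et al. (2024) show the power of resets under value-function realizability.

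**One query versus two.** For convex losses, a second query improves rates (Agarwal et al., 2010), but one query already gives polynomial complexity (Bakhtiari et al., 2026). Averaging preserves convexity and destroys quasi-concavity, which is why the gap here can be exponential. The closest analogue we know is the weakness of correlational statistical queries (Feldman, 2011). Conditioning on mistakes is also central to statistical-query algorithms for halfspaces (Blum et al., 1998).

**Cuts from function values.** We use the shallow-cut ellipsoid method (Grötschel et al., 1988). Lee et al. (2018) build separation from many membership queries to one convex set, using a random perturbation to control nonsmoothness. Lee and Valiant (2016) obtain cuts from Gaussian smoothing of one star-convex function. We borrow both ideas. In our setting the function changes every episode and is probed by a single fork, and the log-odds blend is what makes the resulting cuts add up.

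## 7 Conclusion

On realizable quasi-concave tasks with exact replay, two is the smallest number of rollouts per episode that guarantees polynomial-time boosting of a frozen policy. The useful fork starts from a failure and searches the segment back to the frozen action at all scales.

**Limitations and future work.** The exponents in Theorem 2 are large, and we report no experiments. Assumption (A1) excludes multimodal success sets, and (A2) is a strong condition with only inverse-polynomial slack. The proof uses separate parameters at each step, and exploratory actions may leave the support of $\mu$. Without exact replay, $\nu$ need not be small. Theorem 1 is a worst-case statement, so it does not conflict with the success of RetraQ's unforked online training on a particular task.

## A Theoretical Results

### A.1 What Unforked Rollouts Determine

**Proof of Theorem 1.** We work in coordinates four times larger than the normalized ones, so the tolerance is $r'=4r\le1/8$.

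*Step 1: the tasks.* Write an action as $(x,\mathbf w,\mathbf y)\in\mathbb R\times\mathbb R^3\times\mathbb R^{N-4}$. A task is indexed by a unit vector $\mathbf n\in\mathbb R^{N-4}$. Put $t=\langle\mathbf n,\mathbf y\rangle$ and
$$K=\{x\ge1,\ \|\mathbf w\|\le2,\ \|\mathbf y\|\le4\}.$$
The state is a hidden convex success set of one of two types.

- **Type I**, with probability $1/3$. Draw $\mathbf e$ uniformly from the unit sphere of $\mathbb R^3$ and take
$$K\cap\{\langle\mathbf e,\mathbf w\rangle+t-x\ge0\}.$$
- **Type II**, with probability $2/3$. Draw $\ell$ uniformly from $[0,2]$ and take
$$K\cap\{x-\ell\|\mathbf w\|\ge0\}\cap\{3x-t-(2\ell+1)\|\mathbf w\|\ge0\}.$$

The frozen policy outputs $(\frac98,\mathbf 0,\mathbf 0)$ or $(\frac98,\frac{15}8\mathbf e',\mathbf 0)$ with equal probability, where $\mathbf e'$ is an independent uniform unit vector. We use repeatedly that $\langle\mathbf e,\mathbf w\rangle$ is uniform on $[-\|\mathbf w\|,\|\mathbf w\|]$.

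*Step 2: the assumptions.* The sets are convex, so (A1) holds. The three constraint functions above have Lipschitz constants at most $\sqrt3$, $\sqrt5$ and $\sqrt{35}$. Each equals $3/2$ at $(\frac32,\mathbf 0,3\mathbf n)$. The ball of radius $1/8$ about this point therefore lies in every success set, which gives (A2) with zero slack. This point and all frozen actions have norm at most $4$.

The ball of radius $1/8$ about $(\frac98,\mathbf 0,\mathbf 0)$ lies in every type II set and misses every type I set. Thus $V\ge1/2$ for type II. For type I, $V=\frac12\Pr(\langle\mathbf e,\mathbf e'\rangle\ge\frac35)=\frac1{10}$.

For (A3), only the second frozen action can succeed without tolerating an error of size $r'$. Its $r'$-ball lies in $K$.

- For type I, this requires $0\le\frac{15}8\langle\mathbf e,\mathbf e'\rangle-\frac98<\sqrt3\,r'$.
- For type II, success means $\ell\le2/5$, so the first constraint is at least $3/8>\sqrt5\,r'$. It therefore requires $0\le\frac32-\frac{15}4\ell<\sqrt{35}\,r'$.

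Each event has probability at most $r'$, and the second action is chosen half of the time. So (A3) holds with slack $r'/2=2r$.

*Step 3: exact cancellation.* Take an action in $K$ with $t\le1/2$ and $\mathbf w\ne\mathbf 0$. Then $x-t\ge x/2>0$, and $g:=x/\|\mathbf w\|\ge1/2$. The type I success probability is
$$P_{\rm I}=\frac12\Big(1-\frac{x-t}{\|\mathbf w\|}\Big)_+\le\frac12 .$$
The two type II constraints together say that $\ell\le g-P_{\rm I}$. Since $g\ge P_{\rm I}$, we get $P_{\rm II}=\frac12\min\{2,g-P_{\rm I}\}$.

If $P_{\rm I}>0$, then $\|\mathbf w\|>x/2$ and so $g<2$. In all cases, therefore, $2P_{\rm II}=\min\{2,g\}-P_{\rm I}$, and
$$\tfrac13P_{\rm I}+\tfrac23P_{\rm II}=\tfrac13\min\{2,g\}\le\tfrac23 .\tag{3}$$
The same formula holds at $\mathbf w=\mathbf 0$ with $g=\infty$. Its right side does not involve $\mathbf n$.

*Step 4: indistinguishability.* Draw $\mathbf n$ uniformly. Consider a reference environment that succeeds with probability (3) on $K$ and fails outside $K$. Treat the evaluation of the learner's output as episode $n+1$.

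Each hidden set is fresh and is used once. The true and reference runs can therefore be coupled to agree until an action lies in $K\cap\{t>1/2\}$. The actions of the reference run are independent of $\mathbf n$.

For a uniform unit vector in $\mathbb R^d$, a fixed coordinate exceeds $\alpha$ with probability at most $e^{-d\alpha^2/2}$ (Ball, 1997). With $\|\mathbf y\|\le4$ and $\alpha=1/8$, each action lies in $K\cap\{t>1/2\}$ with probability at most $e^{-(N-4)/128}$. A union bound proves the claim on average over $\mathbf n$, and hence for some $\mathbf n$. ∎

### A.2 Validity of the Cuts

**Setting.** Let $\mathcal T_h=\theta_h^\star+r\mathbb B$. Call $\mathcal E_h$ *admissible* if it contains $\mathcal T_h$ and $\|M_h\|\le8/r^2$. We omit $\mathbf s_h$ from $Q$ and $Q_r$ and write
$$\Delta=\sup Q-Q_r(\mathbf a_h^\star)\ge0 .$$
By (A2), $\mathbb E\Delta\le\delta$. Given the first rollout and the fork's action, $Y$ has mean $Q$. We may therefore replace $Y$ by $Q(\mathbf a(\mathbf u_h+\sigma\mathbf z,v))$ in (2).

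**Proposition 4 (Validity).** *Suppose $\mathcal E_h$ is admissible and $\mathbf x_h+M_h\mathbf u^\star\in\mathcal T_h$. For every choice of $\mathbf u_1,\dots,\mathbf u_H\in\rho\mathbb B$,*
$$\langle\mathbf G_h,\mathbf u^\star-\mathbf u_h\rangle\ge\kappa_h-3\delta/\sigma .$$

**Proof.** Condition on the first rollout and on $\mathbf A$.

*Step 1: a monotone motion.* Let $\widetilde Q=\min\{Q,Q_r(\mathbf a_h^\star)\}$. This function is quasi-concave and satisfies $0\le Q-\widetilde Q\le\Delta$. It is maximal on the $r$-ball about $\mathbf a_h^\star$, which contains $\mathbf a(\mathbf u^\star)$. For $\beta\in[0,1)$,
$$\mathbf a\big(\mathbf u+\beta(\mathbf u^\star-\mathbf u),\,v+\log(1-\beta)\big)=\frac{(1-\beta)(1+e^v)\,\mathbf a(\mathbf u,v)+\beta\,\mathbf a(\mathbf u^\star)}{(1-\beta)(1+e^v)+\beta}.$$
The right side is a convex combination of $\mathbf a(\mathbf u,v)$ and a maximizer of $\widetilde Q$. Hence $q(\mathbf u,v):=\widetilde Q(\mathbf a(\mathbf u,v))$ does not decrease under this map.

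*Step 2: differentiate the law.* Apply the map to $\mathbf u=\mathbf u_h+\sigma\mathbf z$ and $v\sim\psi$. The image has law
$$\mathcal N\big(\mathbf u_h+\beta(\mathbf u^\star-\mathbf u_h),(1-\beta)^2\sigma^2I\big)\otimes\psi\big(\cdot-\log(1-\beta)\big).$$
Since $\psi'/\psi=-\chi$ almost everywhere, the derivative of its log-density at $\beta=0$ is
$$S=\frac{\langle\mathbf z,\mathbf u^\star-\mathbf u_h\rangle}\sigma-(\|\mathbf z\|^2-N)-\chi(v).$$
The function $q$ is bounded and $\log\psi$ is Lipschitz, so we may differentiate under the integral. Step 1 then gives $\mathbb E_{\mathbf z,v}[qS]\ge0$.

*Step 3: remove the truncation.* Since $\|\mathbf u^\star-\mathbf u_h\|\le5/4$,
$$\mathbb E|S|\le\frac5{4\sigma}+\sqrt{2N}+1\le\frac3\sigma .$$
Hence $\mathbb E_{\mathbf z,v}[QS]\ge-3\Delta/\sigma$. Multiply by $F\in\{0,1\}$ and average over the first rollout and $\mathbf A$. ∎

### A.3 Existence of a Useful Cut

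For a function $g$, let $\operatorname{osc}_g(\mathbf u,\alpha)=\sup_{\|\mathbf e\|\le\alpha}|g(\mathbf u+\mathbf e)-g(\mathbf u)|$.

**Lemma 5 (Stability at a random point).** *If $g:\mathbb R^N\to[0,1]$ is quasi-concave and $\mathbf u$ is uniform on $\rho\mathbb B$, then*
$$\mathbb E\operatorname{osc}_g(\mathbf u,\alpha)\le2N\alpha/\rho=8N^2\alpha .$$

**Proof.** Write $g$ as the integral of the indicators of its superlevel sets. It suffices to bound the probability that $\mathbf u$ lies within $\alpha$ of the boundary of a convex set. We may assume that this boundary is nonempty.

The signed distance $d$ to the boundary is convex, with $\|\nabla d\|=1$ almost everywhere. For each $\tau$, the set $\{d=\tau\}\cap\rho\mathbb B$ lies in the boundary of the convex set $\{d\le\tau\}\cap\rho\mathbb B$. Surface area is monotone under inclusion of convex sets, so its area is at most $(N/\rho)\operatorname{vol}(\rho\mathbb B)$. Apply the coarea formula over $\tau\in[-\alpha,\alpha]$. ∎

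**Proposition 6 (Progress).** *If $\mathcal E_h$ is admissible, there is a nonnegative function $e_h$ of $\mathbf u_1,\dots,\mathbf u_h$ such that*
$$\kappa_h\ge\frac{\Gamma_h-2\delta}{2(L+1)}-e_h,\qquad \mathbb E\,e_h\le20N^3\sigma .$$

**Proof.** Put $\mathbf u=\mathbf u_h+\sigma\mathbf z$. Each of the events $v>L$ and $v<-L$ has probability $1/(2(L+1))$. With $Q$ evaluated at $\mathbf a(\mathbf u,v)$,
$$\kappa_h=\mathbb E[FQ(\|\mathbf z\|^2-N)]+\frac{\mathbb E[FQ\mid v>L]-\mathbb E[FQ\mid v<-L]}{2(L+1)}.\tag{4}$$
The state $\mathbf s_h$ is independent of $\mathbf u_h$, because it is generated by earlier parameters. The indicator $F$ does depend on $\mathbf u_h$, so in every error term we bound it by $1$ before averaging over $\mathbf u_h$.

*Step 1: the first term.* The function $g=Q(\mathbf a(\cdot,v))$ is quasi-concave, since $\mathbf a(\cdot,v)$ is affine. The variable $\|\mathbf z\|^2-N$ has mean zero and is independent of $Fg(\mathbf u_h)$. So the first term of (4) is at least
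$$-\mathbb E\big[\operatorname{osc}_g(\mathbf u_h,\sigma\|\mathbf z\|)\,\big|\|\mathbf z\|^2-N\big|\big].$$
By Lemma 5 and Cauchy–Schwarz, this error has mean at most $8N^2\sigma\sqrt N\sqrt{2N}\le12N^3\sigma$.

*Step 2: the range of the blend.* By Markov's inequality, $\|\mathbf u\|>1$ has probability at most $2N\sigma$. When $\|\mathbf u\|\le1$, admissibility gives
$$\|\mathbf a(\mathbf u)-\mathbf A\|\le2+2\|M_h\|\le18/r^2 .$$
Let $X=NH/(r\epsilon\zeta)$. Then $e^L=e^{15}X^4$, $L+1\le16X$, and $1/\sigma=960N^3H(L+1)/\epsilon$. It follows that
$$18e^{-L}/r^2\le\sigma r .\tag{5}$$

*Step 3: the frozen end.* If $v>L$ and $\|\mathbf u\|\le1$, then (5) places $\mathbf a(\mathbf u,v)$ within $r$ of $\mathbf A$. Using (A3) and $V\ge\mathbb E_{\mathbf A}Q_r(\mathbf A)$,
$$\mathbb E[FQ\mid v>L]\ge\mathbb E[F\,V(\mathbf s_h)]-\delta-2N\sigma .$$

*Step 4: the learner's end.* If $v<-L$ and $\|\mathbf u\|\le1$, then $\mathbf d=\mathbf a(\mathbf u,v)-\mathbf a(\mathbf u)$ has norm at most $\sigma r$ by (5). Let $\mathbf u^\circ\in\mathbb B$ be the coordinate of $\theta_h^\star$, and put $\mathbf u'=(1-\sigma)\mathbf u+\sigma\mathbf u^\circ$. Then
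$$\mathbf a(\mathbf u')=(1-\sigma)\,\mathbf a(\mathbf u,v)+\sigma\Big(\mathbf a_h^\star-\frac{1-\sigma}\sigma\mathbf d\Big).$$
The point in parentheses is within $r$ of $\mathbf a_h^\star$. Quasi-concavity therefore gives $Q(\mathbf a(\mathbf u,v))\le Q(\mathbf a(\mathbf u'))+\Delta$.

Also $\|\mathbf u'-\mathbf u_h\|\le\sigma(2+\|\mathbf z\|)$. With $g_0=Q(\mathbf a(\cdot))$,
$$\mathbb E[FQ\mid v<-L]\le\mathbb E[F\,Q(\mathbf a_h)]+\delta+2N\sigma+\mathbb E\operatorname{osc}_{g_0}\big(\mathbf u_h,\sigma(2+\|\mathbf z\|)\big).$$
By Lemma 5, the last term has mean at most $24N^3\sigma$.

Substitute into (4) and collect the error terms not involving $\delta$ into $e_h$. Since $2(L+1)\ge4$, their total mean is at most $12N^3\sigma+28N^3\sigma/4\le20N^3\sigma$. ∎

### A.4 Convergence of ForkCut

We record the classical shallow cut with explicit constants.

**Lemma 7 (Shallow cut).** *For a unit vector $\mathbf w$, the set $\{\mathbf u\in\mathbb B:\langle\mathbf w,\mathbf u\rangle\ge-\rho\}$ lies in an explicit ellipsoid of volume at most $e^{-1/(14N)}\operatorname{vol}\mathbb B$, whose semiaxes are at most $e^{3/(32N^2)}$.*

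**Proof.** Let $\xi=\langle\mathbf w,\mathbf u\rangle$ and $\lambda=1/(2N)$. Add $\lambda(\xi+\rho)(\xi-1)\le0$ to $\|\mathbf u\|^2\le1$ and complete the square:
$$(1+\lambda)\Big(\xi-\frac{\lambda(1-\rho)}{2(1+\lambda)}\Big)^2+\|\mathbf u-\xi\mathbf w\|^2\le1+\lambda\rho+\frac{\lambda^2}4=1+\frac3{16N^2}.$$
This gives the semiaxis bound. The logarithm of the volume ratio is at most
$$\frac3{32N}-\frac12\log(1+\lambda)\le\frac3{32N}-\frac1{6N}\le-\frac1{14N}.\qquad∎$$

The lemma applies in Algorithm 1 with $\mathbf w=\widehat{\mathbf G}_h/\|\widehat{\mathbf G}_h\|$, because $\|\mathbf u_h\|\le\rho$.

**Proof of Theorem 2.** Choose $c$ so that $\delta\le\gamma\sigma/3$.

*Step 1: estimation.* Every unit projection of $FY\mathbf z$ is dominated in absolute value by a standard Gaussian. The summand of $\widehat\kappa_h$ has sub-exponential norm $O(\sqrt N)$. The summands of $\widehat\Gamma_h$ are bounded.

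Apply the sub-Gaussian tail bound on a net of the sphere, Bernstein's inequality, and Hoeffding's inequality, respectively. Since $\log(TH/\zeta)=O(L)$, a large $C$ makes every empirical average in the run accurate to $\gamma/2$ in norm, with probability at least $1-\zeta/2$. Call this the *accurate event*.

*Step 2: no cut removes the target.* On the accurate event, suppose $\mathcal E_h$ is admissible and $\widehat\kappa_h\ge3\gamma$. For the coordinate $\mathbf u^\star$ of any point of $\mathcal T_h$, Proposition 4 gives
$$\langle\widehat{\mathbf G}_h,\mathbf u^\star-\mathbf u_h\rangle\ge\tfrac52\gamma-\gamma-\tfrac58\gamma>0 .$$
So $\widehat{\mathbf G}_h\ne\mathbf 0$, and the new ellipsoid contains $\mathcal T_h$.

After $j$ cuts at step $h$, comparing volumes gives $r^N\le2^Ne^{-j/(14N)}$. Thus $j\le J$, and $\|M_h\|\le2e^{3J/(32N^2)}\le8/r^2$. By induction, every ellipsoid stays admissible, and there are at most $HJ$ cuts in total.

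*Step 3: termination.* Call a round *favorable* if $\sum_he_h\le H\gamma$. By Proposition 6 and Markov's inequality, a round with admissible ellipsoids is favorable with conditional probability at least $1/2$. Declare all rounds after termination, or after an inaccurate estimate, favorable as well. By Azuma's inequality, at least $T/4>HJ$ rounds are favorable, except with probability $e^{-T/8}\le\zeta/2$.

On the accurate event, a round that does not return has $\sum_h\Gamma_h\ge\epsilon/2$. If it is favorable, then
$$\sum_h\kappa_h\ge\frac{\epsilon/2-2H\delta}{2(L+1)}-H\gamma\ge4H\gamma .$$
So some $\widehat\kappa_h\ge3\gamma$, and a cut is made. Since at most $HJ$ cuts are possible, the algorithm returns. The returned policy satisfies $\sum_h\Gamma_h\le3\epsilon/4+H\gamma\le\epsilon$.

The number of episodes is at most $3HTn_0=O(N^9H^6L^6/\epsilon^4)$.

*Step 4: from $\Gamma_h$ to success.* Let $\Xi=\sum_h\big(V(\mathbf s_{h+1})-Q(\mathbf s_h,\mathbf a_h)\big)$. This is a sum of martingale differences, so $\mathbb E\,\Xi^2=\nu$. Since $F\,V(\mathbf s_{H+1})=0$, telescoping gives
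$$\mathbb E[F\,V(\mathbf s_1)]=\sum_h\Gamma_h-\mathbb E[F\,\Xi]\le\epsilon+\sqrt{\nu\,\mathbb EF}.$$
Under exact replay $\nu=0$, which proves part 1. For part 2, use $\mathbb E[F\,V(\mathbf s_1)]\ge p\,\mathbb EF$ and $\sqrt{\nu\,\mathbb EF}\le\frac p2\mathbb EF+\frac\nu{2p}$. ∎

### A.5 Weaker Realizability with More Forks

**Proof of Corollary 3.** Let $\eta=p/(2H)$ and $\tau_h=p-(h-1)\eta$. We learn $\theta_1,\dots,\theta_H$ in order.

*Step 1: a one-step task.* Fix the earlier parameters. Define a task with state $(\mathbf s_h,\omega)$, where $\omega$ is independent and uniform on $[0,\eta/4]$. Call the state *live* if $V(\mathbf s_h)\ge\tau_h-\omega$. Its success set is
$$\{\mathbf a:Q(\mathbf s_h,\mathbf a)\ge\tau_{h+1}+\omega\}$$
if it is live, and $\mathbb R^D$ otherwise. These sets are convex by (A1).

At a live state, $V$ exceeds the success threshold by at least $\eta/2$. Since $Q\le1$, the frozen action succeeds in the new task with probability at least $\eta/2$. The same gap and Markov's inequality give (A2) for the new task with slack $2\delta/\eta$. The threshold has density $4/\eta$, so (A3) holds with slack $4\delta/\eta$.

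Apply Theorem 2 with horizon $1$, accuracy $\epsilon\eta/(2H)$ and $\zeta=1/(20H)$. For inverse-polynomial $\delta$, it returns $\theta_h$ that fails the new task with probability at most $\epsilon/H$.

*Step 2: simulating its outcomes.* Each episode of the new task needs one comparison of $V$ and two comparisons of $Q$ with a threshold. Replace each value by the mean of $k$ forks.

The two queried actions can be chosen before any outcome of the episode is seen, so they are independent of $\omega$. Each comparison is therefore wrong with probability at most $(4/\eta)/(2\sqrt k)$. A polynomial $k$ makes all comparisons in all $H$ stages correct with probability at least $0.95$.

*Step 3: chaining.* If $V(\mathbf s_h)\ge\tau_h$, the state is live. Success in the new task then gives $V(\mathbf s_{h+1})=Q(\mathbf s_h,\mathbf a_h)\ge\tau_{h+1}$.

Since $V(\mathbf s_1)\ge\tau_1$, a union bound gives $V(\mathbf s_{H+1})\ge p/2$ with probability at least $1-\epsilon$. The terminal value is $0$ or $1$, so on this event the episode succeeds. ∎
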